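# Private Online PCA in the Realizable Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) prediction from $d$ experts has regret polylogarithmic in $d$ when some expert has zero loss. We ask whether this carries over to online PCA, the matrix version of the problem, where the learner plays unit vectors against positive semidefinite losses with a common kernel. For rank-one losses it does. We give an inefficient $(\varepsilon,\delta)$-DP algorithm with regret $O(\varepsilon^{-1}\log d\,\log(T/\delta))$, whereas existing techniques give $\widetilde O(\varepsilon^{-1}\sqrt d)$. We then prove that each assumption behind this bound is needed. Losses of rank $r$ force regret $\Omega(\sqrt r/\varepsilon)$. For rank-one losses, pure DP forces regret $\Omega(d^{1/4}/\varepsilon)$, and letting the best vector have total loss $1$ instead of $0$ forces regret $d^{\Omega(1)}$. None of these three obstacles arises for private experts or for non-private PCA.

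## 1 Introduction

This paper is about private online principal component analysis (DP-PCA) when some direction has zero loss. In each of $T$ rounds, a learner plays a unit vector $x_t\in\mathbb R^d$, receives a matrix $0\preceq A_t\preceq I$, and pays $x_t^\top A_tx_t$. It competes with the best fixed unit vector, and its sequence of plays must be differentially private with respect to each matrix. The basic case is $A_t=a_ta_t^\top$, where the loss is the squared distance of a data point $a_t$ from the hyperplane $x_t^\perp$. Diagonal matrices give online prediction from $d$ experts (DP-OPE).

Without privacy, the passage from experts to matrices is free. Matrix multiplicative weights has total loss $O(L^\star+\log d)$, where $L^\star$ is the loss of the best vector, exactly as in the diagonal case [WK06, WK08].

With privacy, Asi, Feldman, Koren and Talwar [AFKT23] showed that experts remain easy when $L^\star$ is small. Their regret is $\widetilde O(L^\star\log d+\log^{1.5}(d)/\varepsilon)$, and a similar bound holds under pure DP. Their algorithm keeps a random good expert until that expert fails. Eliminating one expert rarely affects this choice, so there are only $O(\log d)$ switches to protect.

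That argument has no matrix analogue, since a random unit vector has a component along every direction that the adversary might eliminate. Running their algorithm on a net of the sphere gives $\widetilde O(d^{1.5}/\varepsilon)$, and adding noise to the covariance matrix gives $\widetilde O(\sqrt d/\varepsilon)$ for rank-one losses. This leads to our question:

*Does realizability remove the polynomial cost of privacy for matrices, as it does for experts?*

### 1.1 Contributions

We answer positively for the basic case, and negatively for three natural relaxations of it. All lower bounds use oblivious adversaries.

- **Logarithmic regret for rank-one losses.** When $L^\star=0$, we obtain expected regret $O(\log d\,\log(T/\delta)/\varepsilon)$ (Theorem 3.1). The algorithm publishes a growing subspace of the span of the data and plays a random vector orthogonal to it. The subspace may change $\Omega(d)$ times, but each data point is charged for at most one change. The algorithm tolerates a few arbitrary outliers and extends to any number of principal components. It takes exponential time.

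- **Polynomial dependence on the rank.** For realizable losses of rank $r$, the optimal regret lies between $\Omega(\sqrt r/\varepsilon)$ and $\widetilde O(r/\varepsilon)$ (Theorems 3.1 and 4.1). For diagonal losses it is polylogarithmic at every rank.

- **A separation between pure and approximate DP.** With $\delta=0$, realizable rank-one losses force regret $\Omega(d^{1/4}/\varepsilon)$ (Theorem 4.2).

- **A separation between zero loss and small loss.** Even under approximate DP, rank-one losses with $L^\star\le1$ force regret $\Omega(d^{1/24})$ (Theorem 4.3). Hence the small-loss guarantee of [AFKT23] fails for matrices, and our algorithm's reliance on exact linear dependencies cannot be replaced by a bound on $L^\star$.

| Losses | Best loss | Privacy | DP-OPE [AFKT23] | DP-PCA (this work) |
|---|---|---|---|---|
| rank one | $0$ | $\delta>0$ | $\log^{1.5}(d)/\varepsilon$ | $O(\log(d)/\varepsilon)$ |
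| rank $r$ | $0$ | $\delta>0$ | $\log^{1.5}(d)/\varepsilon$ | $\Omega(\sqrt r/\varepsilon)$ and $O(r\log(d)/\varepsilon)$ |
| rank one | $0$ | $\delta=0$ | $\log^{2}(d)/\varepsilon$ | $\Omega(d^{1/4}/\varepsilon)$ |
| rank one | $\le1$ | $\delta>0$ | $\log^{1.5}(d)/\varepsilon$ | $\Omega(d^{1/24})$ |

*Table 1: Regret upper bounds for diagonal losses, and our bounds for general losses. Upper bounds omit logarithms of $T$ and $1/\delta$.*

### 1.2 Related work

Our model is the online variance minimization and online PCA framework of Warmuth and Kuzmin [WK06, WK08]. Dwork, Talwar, Thakurta and Zhang [DTTZ14] gave private online PCA algorithms based on tree aggregation of the covariance matrix. For rank-one losses the noise has spectral norm $\widetilde O(\sqrt d/\varepsilon)$. Combining it with matrix multiplicative weights, following Agarwal and Singh [AS17], gives realizable regret of the same order. We know of no better prior bound. For private experts, Li and Ye [LY26] obtained regret scaling with $\sqrt{L^\star}$, and Asi et al. [AFK+26] obtained $\widetilde O(\sqrt T+1/\varepsilon)$ without realizability. Applied to a net of the sphere, these bounds are polynomial in $d$.

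Our algorithm is closest to offline methods for releasing exact subspaces. Singhal and Steinke [SS21] recover a subspace under a general-position assumption. Kaplan, Mansour, Moran, Stemmer and Tur [KMM+25] release, in polynomial time, a subspace of the span that misses only $\widetilde O(d^2/\varepsilon)$ input points. We need a near-linear count, and we need it online. We use the exponential mechanism [MT07]. Charging a point only when it is covered comes from private set cover [GLM+10], and using subsampling to turn the resulting one-sided guarantee into DP comes from [GKK+24].

The rank lower bound adapts fingerprinting arguments with Tardos's distribution [Tar08, BUV14]. The other two lower bounds make an online algorithm answer many questions about the same data, as in [JRSS23]. Here the learner chooses its own outputs, so the main work is to prove that they must vary. Our information bound combines a score attack [CWZ23] with the log-Sobolev route from Fisher information to mutual information [ALPC19].

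## 2 Preliminaries

An oblivious adversary fixes symmetric matrices $0\preceq A_1,\dots,A_T\preceq I$. The learner chooses the unit vector $x_t$ after seeing $A_1,\dots,A_{t-1}$. Its regret is
$$\sum_{t=1}^T x_t^\top A_tx_t-L^\star,\qquad L^\star=\lambda_{\min}\Big(\sum_{t=1}^TA_t\Big).$$
The sequence is *realizable* if $L^\star=0$, that is, if some unit vector $x^\star$ has $A_tx^\star=0$ for every $t$. "Rank $r$" means rank at most $r$, so the zero matrix is always allowed.

**Definition 2.1.** A learner $\mathcal A$ is $(\varepsilon,\delta)$-DP for a class of losses if
$$\Pr[\mathcal A(\mathcal S)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in O]+\delta$$
for every event $O$ and all sequences $\mathcal S,\mathcal S'$ from the class that differ in one round. The sequences need not be realizable. *Pure* DP is the case $\delta=0$.

### 2.1 Background on Gaussians and information

The lower bounds use three standard facts. Mutual information is measured in nats.

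**Lemma 2.2** ([DS01]). Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $t\ge 0$. Each of the events $s_{\max}(G)>\sqrt a+\sqrt b+t$ and $s_{\min}(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

**Lemma 2.3** (Donsker–Varadhan; see [BLM13]). Let $v'$ have the law of $v$ and be independent of $Y$. For every measurable $\phi\ge0$,
$$\mathbb E\,\phi(v,Y)\le I(v;Y)+\ln\mathbb E\,e^{\phi(v',Y)}.$$

**Lemma 2.4** (Gaussian log-Sobolev inequality; see [BLM13]). For $v\sim N(0,I_d)$ and smooth, bounded $f>0$,
$$\mathbb E[f\ln f]-\mathbb E f\,\ln\mathbb Ef\le\tfrac12\,\mathbb E\big[\|\nabla f\|^2/f\big].$$

## 3 Near-optimal regret for low-rank losses

A non-private learner can play a uniformly random unit vector orthogonal to all past data. If the orthogonal complement has dimension $m$, a point outside the current span costs at most $1/m$ in expectation and lowers $m$ by one. The total is at most $H_d=\sum_{m\le d}1/m$.

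We imitate this with a public subspace $V$ that lags behind the span. Points outside $V$ wait in a pool. We enlarge $V$ with an exponential mechanism that rewards each absorbed point and penalizes each added dimension. The reward keeps the pool small. The penalty makes it unlikely that we publish a subspace that exists only because of one point.

**Theorem 3.1.** Let $d,T\ge2$, $r\ge 1$, $0<\varepsilon\le1$ and $0<\delta<1$. Algorithm 1 is $(\varepsilon,\delta)$-DP for losses of trace at most $r$. If some unit vector $x^\star$ satisfies $A_tx^\star=0$ in all but $k$ rounds, then
$$\mathbb E\sum_{t=1}^Tx_t^\top A_tx_t=O\Big(r\Big(\frac1\varepsilon+k\Big)\log d\,\log\frac T\delta\Big).$$

The algorithm does not need to know $k$. Losses of rank $r$ have trace at most $r$, and the first row of Table 1 is the case $r=1$, $k=0$.

> **Algorithm 1: Private subspace growth**
>
> Set $p=\varepsilon/3$ and $\gamma=\delta/(4T)$. Start with $V=\{0\}$ and an empty multiset $P$. In round $t$:
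>
> 1. Play a uniformly random unit vector $x_t\in V^\perp$.
> 2. Receive $A_t$, with eigendecomposition $\sum_i\lambda_iv_iv_i^\top$. Set $b_t=v_i$ with probability $p\lambda_i/r$, and $b_t=0$ with the remaining probability.
> 3. If $b_t\notin V$, add $b_t$ to $P$.
> 4. Let $\mathcal F$ be the set of distinct subspaces $V+\operatorname{span}(Q)$ with $Q\subseteq P$. Draw $F\in\mathcal F$ with probability proportional to
> $$w(F)=2^{|P\cap F|}\,\gamma^{\dim F-\dim V}.$$
> 5. If $F=V$, end the round. Otherwise set $V=F$ and remove from $P$ all vectors in $F$. If now $V=\mathbb R^d$, *reset* $V=\{0\}$. Return to step 4.

*Proof of Theorem 3.1.* Every draw either ends a round or removes a vector from the pool, so there are at most $2T$ draws. Call the sequence of drawn subspaces the *transcript*. It determines the round boundaries and the history of $V$, so the plays are a post-processing of it.

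**Privacy.** We first fix the sampled vectors and vary one of them.

**Lemma 3.2.** Fix $i$ and all $b_t$ with $t\ne i$. Let $\mu_z$ be the law of the transcript when $b_i=z$. Then $\mu_z(O)\le2\mu_0(O)+\delta$ for every $z$ and every event $O$.

*Proof.* After a common transcript prefix, the two executions have the same $V$. Their pools are either equal, or are $P\cup\{z\}$ and $P$. If they are equal, the next draw has the same law in both executions.

Otherwise call the draw *live*. Write $\mathcal F_z,w_z,Z_z$ for the candidates, weights and total weight with $z$ present, and $\mathcal F,w,Z$ for those without it. We have $\mathcal F\subseteq\mathcal F_z$, and
$$w_z(F)=2^{\mathbf 1[z\in F]}\,w(F)\qquad\text{for }F\in\mathcal F .$$
In particular $Z_z\ge Z$. So $z$ multiplies the probability of each $F\in\mathcal F$ by at most $2^{\mathbf 1[z\in F]}$.

Call $G\in\mathcal F_z\setminus\mathcal F$ *new*, and associate with it $F=V+\operatorname{span}(P\cap G)\in\mathcal F$. Then $G=F+\operatorname{span}(z)$, so the association is injective. Also $\dim G=\dim F+1$ and $P\cap G=P\cap F$, which give $w_z(G)=2\gamma\,w(F)$. A live draw therefore returns a new subspace with probability at most $2\gamma Z/Z_z\le2\gamma$. The probability that this ever happens is at most $4T\gamma=\delta$.

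Finally, a live draw with $z\in F$ removes $z$ from the pool, and is thus the last live draw. Every transcript without a new subspace is therefore at most twice as likely under $\mu_z$ as under $\mu_0$. ∎

Now let two loss sequences differ in round $i$, and condition on all $b_t$ with $t\ne i$. Under either sequence, $b_i\neq0$ with probability at most $p$. An event $O$ then has probability at most $(1+p)\mu_0(O)+\delta$ under the first sequence, and at least $(1-p)\mu_0(O)$ under the second. Since $(1+p)/(1-p)\le1+\varepsilon\le e^\varepsilon$, the algorithm is $(\varepsilon,\delta)$-DP.

**Utility.** Let $\tau=1+\log_2(T^2/\gamma)=\log_2(8T^3/\delta)$.

**Lemma 3.3.** With probability at least $1-2/T$, the following holds at the end of every round. Every subspace $W\supseteq V$ satisfies
$$|P\cap W|\le(\tau-1)(\dim W-\dim V).$$

*Proof.* A round ends when $V$ is drawn, and $w(V)=1$. If some candidate has weight above $T^2$, this has probability below $T^{-2}$. By a union bound over the draws, with probability at least $1-2/T$ all weights are at most $T^2$ whenever a round ends.

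On this event, consider $F=V+\operatorname{span}(P\cap W)\subseteq W$. Since $P\cap F=P\cap W$, we get $2^{|P\cap W|}\le T^2\gamma^{-(\dim W-\dim V)}$. This proves the claim for $W\neq V$. For $W=V$, the intersection $P\cap W$ is empty. ∎

Let $V_t$ be the subspace at the start of round $t$, and let $m_t=d-\dim V_t\ge1$. Given the past, $\mathbb E[x_tx_t^\top]$ is the projection onto $V_t^\perp$ divided by $m_t$. The conditional expected loss is thus at most $\sum_i\lambda_i\mathbf 1[v_i\notin V_t]/m_t$. By the sampling rule in step 2,
$$\mathbb E\sum_tx_t^\top A_tx_t\le\frac rp\,\mathbb E\sum_t\frac{\mathbf 1[b_t\notin V_t]}{m_t}.\tag{1}$$

Split the rounds into phases, ending a phase at each round with a reset. Assume the event of Lemma 3.3 and fix a phase. Within it, $m_t$ is nonincreasing. A round that raises $\dim V$ by $j\ge1$, measured before any reset, removes at most $(\tau-1)j+1\le\tau j$ vectors from the pool. After a reset the pool is empty. After round $T$ it holds at most $\tau(d-\dim V)$ vectors.

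Let $C_m$ count the rounds of the phase with $b_t\notin V_t$ and $m_t\le m$. Each such $b_t$ is either absorbed within the last $m$ dimensions or remains in the final pool, so $C_m\le\tau m$. Summation by parts bounds the contribution of the phase to the sum in (1) by
$$\sum_{m<d}\frac{C_m}{m(m+1)}+\frac{C_d}d\le\tau H_d .$$

A phase can end in a reset only if it contains some $b_t$ that is not orthogonal to $x^\star$. If $A_tx^\star=0$, every eigenvector with positive eigenvalue is orthogonal to $x^\star$. The expected number of phases is therefore at most $1+pk$. When the event of Lemma 3.3 fails, the sum in (1) is at most $T$. The expected loss is at most
$$\frac rp\big(\tau H_d(1+pk)+2\big),$$
which proves the theorem. ∎

### 3.1 Any number of principal components

In the general form of online PCA [WK08], the learner announces a $\kappa$-dimensional subspace $U_t$, receives $a_t$ with $\|a_t\|\le1$, and pays $\operatorname{dist}(a_t,U_t)^2$. So far we have treated $\kappa=d-1$.

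**Corollary 3.4.** Let $1\le\kappa<d$ and $q=d-\kappa$, with $T,\varepsilon,\delta$ as above. There is an $(\varepsilon,\delta)$-DP learner such that, whenever all $a_t$ lie in a $\kappa$-dimensional subspace $W^\star$,
$$\mathbb E\sum_t\operatorname{dist}(a_t,U_t)^2=O\Big(q\ln\frac dq\cdot\frac{\log(T/\delta)}\varepsilon\Big).$$

The factor $q\ln(d/q)$, which is at most $\kappa$, is the non-private realizable bound of [WK08].

*Proof.* Run Algorithm 1 on $a_ta_t^\top$ with $r=1$. Let $U_t$ be a uniformly random $\kappa$-dimensional subspace containing $V_t$, or a fixed subspace if $\dim V_t>\kappa$. This is a post-processing of the transcript.

On the given sequence, $V$ and $P$ stay inside $W^\star$ and no reset occurs. The conditional expected loss in round $t$ is at most $\|a_t\|^2\,\mathbf 1[a_t\notin V_t]\,q/m_t$. Applying Lemma 3.3 to the final pool with $W=W^\star$ improves the count above to $C_m\le\tau(m-q)$ for $m\ge q$. Summation by parts bounds the expected loss by
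$$\frac1p\Big(\tau q\sum_{m=q+1}^d\frac1m+2\Big)\le\frac1p\Big(\tau q\ln\frac dq+2\Big).$$
The additive term is absorbed because $q\ln(d/q)\ge\ln2$. ∎

## 4 Lower bounds

We now show that low rank, approximate privacy and exact realizability are each needed for polylogarithmic regret. Throughout, $d$ exceeds a sufficiently large universal constant and $0<\varepsilon\le1$. Sequences shorter than $T$ are padded with zeros.

### 4.1 Losses of higher rank

In this construction each loss reveals a random subset of a hidden collection of vectors. The learner should be orthogonal to the vectors that always appear, and it cannot be orthogonal to those that never appear. Its play therefore carries information about the frequencies.

**Theorem 4.1.** Let $1\le r\le d/2$ be an integer, $\delta\le\varepsilon/\sqrt r$ and $T\ge d/\varepsilon$. For every $(\varepsilon,\delta)$-DP learner, some realizable sequence of rank-$r$ orthogonal projections causes expected regret $\Omega(\sqrt r/\varepsilon)$.

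*Proof.* Use $\lfloor d/(2r)\rfloor$ independent blocks, each with $n=\lfloor\sqrt r/(101\varepsilon)\rfloor+1$ rounds. For each block, draw independent vectors $u_1,\dots,u_r\sim N(0,I_d)$ and independent biases $\theta_1,\dots,\theta_r$. Each bias equals $1$ with probability $1/2$, and otherwise has density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$.

In round $i$ of the block, draw independent bits $y_{ij}\sim\mathrm{Ber}(\theta_j)$. The loss is the projection onto $\operatorname{span}\{u_j:y_{ij}=1\}$. At most $d/2$ vectors are used in all, so the sequence is realizable.

Fix a round that is preceded by $m\le n-1$ rounds of its block, and let $x$ be the play in that round. Define
$$f_j=\min\{\langle u_j,x\rangle^2,1\},\qquad g_j(\theta)=\mathbb E[f_j\mid\theta_j=\theta].$$
The function $g_j$ is a polynomial, since $\theta$ enters only through the law of $y_{1j},\dots,y_{mj}$. When these bits are all zero, $u_j$ is independent of $x$. Hence $g_j(0)=\mathbb E\min\{N(0,1)^2,1\}>1/2$.

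Put $w_{ij}=(y_{ij}-\theta_j)/\sqrt{\theta_j(1-\theta_j)}$, with $w_{ij}=0$ when $\theta_j=1$. Differentiating the Bernoulli likelihood gives, for $0<\theta<1$,
$$\sum_{i\le m}\mathbb E[f_jw_{ij}\mid\theta_j=\theta]=\sqrt{\theta(1-\theta)}\;g_j'(\theta).$$
Let $Z_i=\sum_jf_jw_{ij}$. Integrating over $\theta$ and summing over $j$,
$$\sum_j\big(g_j(0)-g_j(1)\big)=-2\pi\sum_{i\le m}\mathbb EZ_i.\tag{2}$$

To bound the right side, rerun the learner with the bits of round $i$ resampled. Define $Z_i'$ from the new play and the original $w_{ij}$. Given the vectors and biases, $w_{i1},\dots,w_{ir}$ are independent, centered, of variance at most one, and independent of the new play. Thus $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt r$.

Both $|Z_i|$ and $|Z_i'|$ are at most $\sum_j|w_{ij}|$, whose mean is at most $r$. Apply privacy to the positive and negative parts, conditionally on all the adversary's randomness. This gives
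$$-\mathbb EZ_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\sqrt r+2\delta r\le4\varepsilon\sqrt r .$$
So (2) is at most $8\pi m\varepsilon\sqrt r\le r/4$, and $\sum_jg_j(1)\ge r/4$.

Let $U$ be the matrix with columns $u_j$. The range of the current loss $A$ contains every $u_j$ with $\theta_j=1$, so
$$x^\top Ax\ge\|U\|^{-2}\sum_{j:\theta_j=1}f_j .$$
By Lemma 2.2, $\|U\|\le3\sqrt d$ except with probability $e^{-d/2}$. Therefore
$$\mathbb E\,x^\top Ax\ge\frac1{9d}\Big(\frac r8-re^{-d/2}\Big)\ge\frac r{144d}.$$
There are at least $nd/(4r)$ rounds, so the expected total loss is at least $n/576$. Some fixed sequence attains this bound. ∎

### 4.2 Pure privacy and small losses

The next two theorems concern rank-one losses and share one construction.

**Theorem 4.2.** Let $T\ge d^{3/2}/\varepsilon$. For every $(\varepsilon,0)$-DP learner, some realizable rank-one sequence causes expected regret $\Omega(d^{1/4}/\varepsilon)$.

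**Theorem 4.3.** Let $T\ge d^{3/2}$. For every $(1,1/d)$-DP learner, some rank-one sequence with $L^\star\le1$ causes expected regret $\Omega(d^{1/24})$.

The adversary uses two kinds of hidden vectors. *Transient* vectors appear in a single epoch, and *persistent* vectors appear throughout. The learner can reveal little about each transient vector. To become nearly orthogonal to them, it must move noticeably away from the span of its representative plays from earlier epochs. Each such move must also be nearly orthogonal to the persistent vectors, and over many epochs this reveals too much about them.

**The construction.** The parameters are integers $M\ge N\ge1$ and noise levels $\sigma_{\rm per},\sigma_{\rm tr}\in[0,1]$. Let $K=\lfloor\sqrt d/8\rfloor$ and $s=16K^2$, so that $d/8\le s\le d/4$.

Draw $s$ persistent vectors, and $16K$ transient vectors for each of $K$ epochs. All $2s$ vectors are independent $N(0,I_d)$. Each epoch has $16K(M+N)$ rounds, for a total of $T_0=s(M+N)$. Independently in each round $t$:

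- With probability $M/(M+N)$, select a uniformly random persistent vector and set $\sigma_t=\sigma_{\rm per}$. Otherwise, select a uniformly random transient vector of the current epoch and set $\sigma_t=\sigma_{\rm tr}$.
- Let $z_t$ be the selected vector plus $\sigma_t\xi_t$, where $\xi_t\sim N(0,I_d)$.
- Present $A_t=z_tz_t^\top/(9d)$ if $\|z_t\|^2\le9d$, and $A_t=0$ otherwise.

The number of selections of a vector is binomial, with mean $M$ if it is persistent and $N$ if it is transient. Let $y_j$ be the play in an independent, uniformly random round of epoch $j$, and let $Y=(y_1,\dots,y_K)$.

**Lemma 4.4.** Let $J\ge1$ and $NJ\le M\le Nd$. Suppose that $I(v;Y)\le J$ for every transient $v$, and $I(u;Y)\le0.4K$ for every persistent $u$. Then the expected total loss is $\Omega(N)$.

*Proof.* Let $\alpha$ be the average of $\mathbb E\langle u,y_j\rangle^2$ over epochs $j$ and persistent $u$. Let $\beta$ be the average of $\mathbb E\langle v,y_j\rangle^2$ over epochs $j$ and their transient vectors $v$.

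The selection and noise in round $t$ are independent of $x_t$ and of the hidden vectors. By the Gaussian norm tail, truncation changes the expected loss of a round by $e^{-\Omega(d)}$. Hence
$$\mathbb E\sum_tx_t^\top A_tx_t\ge\frac s{9d}(M\alpha+N\beta)-T_0e^{-\Omega(d)}\ge\frac{M\alpha+N\beta}{72}-Nd^2e^{-\Omega(d)}.$$
It suffices to show that $M\alpha+N\beta>10^{-10}N$. Suppose not. Then
$$\alpha\le10^{-10}/J,\qquad\beta\le10^{-10}.$$

*Step 1: most epochs add a new direction.* Let $E_j=\operatorname{span}(y_1,\dots,y_{j-1})$. Write $y_j=h_j+\rho_je_j$, where $h_j\in E_j$, $\rho_j\ge0$, and $e_j\perp E_j$ is a unit vector determined by $Y$. Set $\rho^2=10^{-5}/J$.

Let $\Gamma_j$ be the $16K\times d$ matrix whose rows are the transient vectors of epoch $j$, and write $|w|_j=\|\Gamma_jw\|/(4\sqrt K)$. Because the learner is online, $E_j$ is independent of $\Gamma_j$. Since $\dim E_j<K$, Lemma 2.2 shows that, except with probability $e^{-K/2}$,
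$$|h|_j\ge\|h\|/2\qquad\text{for all }h\in E_j .$$
If this holds and $\rho_j\le\rho$, then $0.4<|h_j|_j\le|y_j|_j+\rho|e_j|_j$. One of the last two terms must exceed $0.2$, so Markov's inequality gives
$$\Pr[\rho_j\le\rho]\le e^{-K/2}+25\,\mathbb E|y_j|_j^2+25\rho^2\,\mathbb E|e_j|_j^2 .$$
For each transient $v$, Lemma 2.3 with $\phi=\langle v,e_j\rangle^2/4$ yields
$$\mathbb E\langle v,e_j\rangle^2\le4(J+\ln\sqrt2)\le6J.$$
Thus $\mathbb E|e_j|_j^2\le6J$. The average of $\mathbb E|y_j|_j^2$ over $j$ is $\beta$, so
$$\frac1K\sum_j\Pr[\rho_j\le\rho]\le e^{-K/2}+25\beta+150\cdot10^{-5}\le0.1 .\tag{3}$$

*Step 2: the new directions reveal a persistent vector.* For $u\in\mathbb R^d$, let $X(u,Y)$ count the epochs $j$ with
$$\rho_j>\rho\qquad\text{and}\qquad|\langle u,y_j\rangle|\le\rho/100 .$$
On average over $j$ and persistent $u$, the second condition fails with probability at most $10^4\alpha/\rho^2\le0.1$. Together with (3), this shows that some persistent $u$ has $\mathbb EX(u,Y)\ge0.8K$.

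Now fix $Y$ and take an independent $u'\sim N(0,I_d)$. The projection of $u'$ onto $E_j$ determines which earlier epochs are counted. Given that projection, $\langle u',y_j\rangle$ is Gaussian with standard deviation $\rho_j$. Epoch $j$ is therefore counted with conditional probability at most $2/(100\sqrt{2\pi})\le1/100$, and
$$\mathbb Ee^{X(u',Y)}\le\big(1+(e-1)/100\big)^K\le e^{0.02K}.$$
Lemma 2.3 now gives $I(u;Y)\ge0.78K$, a contradiction. ∎

It remains to deduce the information bounds from privacy. For a hidden vector $v$, let $\Xi$ consist of the other hidden vectors, the indices selected in all rounds, the noise in rounds that do not select $v$, and the rounds that define $Y$. Since $v$ is independent of $\Xi$,
$$I(v;Y)\le I(v;Y\mid\Xi).\tag{4}$$
Given $\Xi$, the number $n$ of rounds that select $v$ is fixed, and $Y$ is the output of a private algorithm applied to those $n$ vectors $z_t$.

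*Proof of Theorem 4.2.* Take
$$\sigma_{\rm per}=\sigma_{\rm tr}=0,\qquad J=\lfloor\sqrt{0.4K}\rfloor,\qquad N=\lfloor J/\varepsilon\rfloor,\qquad M=NJ.$$
Then $T_0\le d^{3/2}/\varepsilon$. The sequence is realizable because there are at most $d/2$ hidden vectors.

By group privacy, the law of $Y$ given $(v,\Xi)$ is at most $e^{\varepsilon n}$ times its law when the $n$ losses involving $v$ are replaced by zero. The latter law does not depend on $v$, so (4) gives $I(v;Y)\le\varepsilon\,\mathbb En$. This is $\varepsilon N\le J$ for transient vectors, and $\varepsilon M\le J^2\le0.4K$ for persistent ones. By Lemma 4.4, the expected loss is $\Omega(N)=\Omega(d^{1/4}/\varepsilon)$, and some fixed sequence attains this bound. ∎

Under approximate DP, a vector with many exact copies can be published outright, which is what Algorithm 1 does. A little noise prevents this, as the next lemma shows. Its proof is in Appendix A.

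**Lemma 4.5.** Let $v,\xi_1,\dots,\xi_n$ be independent $N(0,I_d)$ vectors and let $\sigma>0$. If $O$ is the output of a $(1,1/d)$-DP algorithm on $(v+\sigma\xi_1,\dots,v+\sigma\xi_n)$, then $I(v;O)\le4n^2/\sigma^2$.

*Proof of Theorem 4.3.* Take
$$N=\big\lfloor(K/10240)^{1/12}\big\rfloor,\qquad J=8N^3,\qquad M=NJ,\qquad\sigma_{\rm tr}^2=1/N,\qquad\sigma_{\rm per}^2=1/M .$$
Then $N=\Omega(d^{1/24})$ and $T_0\le d^{3/2}$.

A binomial variable with mean $\mu\ge1$ has second moment at most $2\mu^2$. By (4) and Lemma 4.5, transient vectors have $I(v;Y)\le8N^3=J$. Persistent vectors have $I(u;Y)\le8M^3=4096N^{12}\le0.4K$. Lemma 4.4 gives expected loss $\Omega(N)$.

To bound $L^\star$, let $x^\star$ be a unit vector orthogonal to all the hidden vectors and determined by them. Then
$$L^\star\le\frac1{9d}\sum_t\sigma_t^2\zeta_t^2,\qquad\zeta_t=\langle\xi_t,x^\star\rangle .$$
The $\zeta_t$ are independent standard Gaussians, independent of the $\sigma_t$, and $\sum_t\mathbb E\sigma_t^2=2s$. For $\sigma\le1$ we have $\mathbb Ee^{\sigma^2\zeta_t^2/4}=(1-\sigma^2/2)^{-1/2}\le1+\sigma^2/2$. It follows that
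$$\Pr[L^\star>1]\le e^{s-9d/4}\le e^{-2d}.$$
Sequences with $L^\star>1$ thus contribute at most $T_0e^{-2d}$ to the expected loss. Some fixed sequence with $L^\star\le1$ therefore has expected loss, and hence expected regret, $\Omega(d^{1/24})$. ∎

## 5 Conclusion

Polylogarithmic private regret extends from experts to online PCA when the losses have low rank, the kernel is exact, and $\delta>0$. It fails if any one of these conditions is dropped.

Three questions remain. Algorithm 1 enumerates exponentially many subspaces, and we do not know whether its regret is attainable in polynomial time. The dependence on the rank lies between $\sqrt r$ and $r$. Finally, we do not expect the exponent $1/24$ to be optimal, and we have no matching upper bound for either theorem in Section 4.2.

## References

[AFK+26] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

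[AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023. arXiv:2302.14154.

[ALPC19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.

[AS17] N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Chapters 4–5. Oxford University Press, 2013.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

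[DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. STOC 2014.

[GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.

[GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

[JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.

[KMM+25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.

[LY26] B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[SS21] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.

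[Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

[WK06] M. Warmuth, D. Kuzmin. Online variance minimization. COLT 2006.

[WK08] M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

## A Information revealed by noisy copies

*Proof of Lemma 4.5.* Mutual information is a supremum over finite partitions of the output space, and coarsening the output preserves privacy. We may therefore assume that $O$ takes finitely many values, each with positive probability.

Let $p_o(v)=\Pr[O=o\mid v]$ and $m_i(v,o)=\mathbb E[\xi_i\mid v,O=o]$. Each $p_o$ is smooth and positive. Differentiating the Gaussian density of the inputs gives
$$\nabla p_o(v)=\frac{p_o(v)}\sigma\sum_{i=1}^nm_i(v,o).$$
Apply Lemma 2.4 to each $p_o$ and sum over $o$:
$$I(v;O)\le\frac1{2\sigma^2}\,\mathbb E\Big\|\sum_im_i(v,O)\Big\|^2\le\frac n{2\sigma^2}\sum_i\mathbb E\|m_i(v,O)\|^2 .$$

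Fix $v$ and $i$, and write $m(o)=m_i(v,o)$ and $B^2=\mathbb E[\|m(O)\|^2\mid v]$, which is finite. It suffices to prove $B^2\le8$.

Let $\mu$ be the law of $(O,\xi_i)$ given $v$, and let $\nu$ be the product of its marginals. Replacing the $i$th input by an independent copy turns $\mu$ into $\nu$. Privacy therefore gives $\mu(E)\le e\,\nu(E)+1/d$ for every event $E$. So the measure $\eta=(\mu-e\nu)_+$ has mass at most $1/d$, and it satisfies $\eta\le\mu\le e\nu+\eta$.

Since $\|\xi_i\|^2$ has mean $d$ and variance $2d$, the Cauchy–Schwarz inequality gives
$$\int\|\xi\|^2\,d\eta\le\frac dd+\sqrt{\frac{2d}d}=1+\sqrt2 .$$
Under $\nu$, the variable $\langle m(o),\xi\rangle$ is conditionally Gaussian with standard deviation $\|m(o)\|$. Using Cauchy–Schwarz once more,
$$B^2=\int\langle m(o),\xi\rangle\,d\mu\le e\int\langle m(o),\xi\rangle_+\,d\nu+\int\|m(o)\|\,\|\xi\|\,d\eta\le B\Big(\frac e{\sqrt{2\pi}}+\sqrt{1+\sqrt2}\Big).$$
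The last factor is below $2.7$, so $B^2\le8$. ∎
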